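# The Cost of Eigenvalue Clipping in Differentially Private Sparse Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DP-Thresholding algorithm of Wang and Xu thresholds a noisy covariance matrix at a level $\tau$ and then sets its negative eigenvalues to zero. Under row sparsity $s$, the thresholded matrix has error $O(s\tau)$ in every $\ell_w$ operator norm. We ask whether the released matrix inherits this bound, and show that it does only for $w=2$. With $\kappa=|1/w-1/2|$, its worst-case error has exact order $s\tau\min\{p,1/\tau\}^\kappa$ for samples in the unit ball of $\mathbb R^p$, under both central and local privacy. For Gaussian samples the exact order is $s\tau p^\kappa$. Thus, even without privacy, clipping can turn a minimax optimal estimator into an inconsistent one. The same loss is forced on every correction that changes only the bottom of the spectrum. For an arbitrary sparsity pattern, we determine the largest possible effect of clipping, up to logarithmic factors, from the volume growth of its graph.

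## 1 Introduction

A thresholded covariance matrix need not be positive semidefinite. The usual remedy is *eigenvalue clipping*, which replaces the negative eigenvalues by zero. Clipping never increases the Frobenius error, at most doubles the spectral error, and uses no privacy budget.

Wang and Xu [1] end both their central and local algorithms with this step. One of their main conclusions is that a single error bound holds in all $\ell_w$ operator norms, $1\le w\le\infty$. Their Corollary 1 states this for the matrix *before* clipping. However, their introduction credits the bound to the whole method, and their experiments measure the $\ell_1$ error *after* clipping. What is the $\ell_w$ error of the matrix that is actually released?

One cannot avoid the question by assuming that the covariance is far from singular. In their model the samples lie in the unit ball, so the smallest eigenvalue is always at most $1/p$.

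We answer the question up to constant factors. Let $\tau$ be the threshold and $\kappa=|1/w-1/2|$. Under the conditions stated in Section 4, the worst-case root mean squared errors are as follows.

| Model | Before clipping | After clipping |
|---|---|---|
| Unit ball, sparsity $s$ | $O(s\tau)$ | $\Theta(s\tau\min\{p,1/\tau\}^\kappa)$ |
| Gaussian, sparsity $s$ | $O(s\tau)$ | $\Theta(s\tau p^\kappa)$ |
| Gaussian, tridiagonal | $O(\tau)$ | $\Theta(\tau\min\{p,\tau^{-1/2}\}^\kappa)$ |

The loss comes from a negative eigenvector that has a constant share of its mass on one coordinate and another constant share spread over many. Clipping adds a multiple of its outer product, which has a large column sum. We build such eigenvectors from weighted trees.

## 2 Related Work

Covariance thresholding was analyzed by Bickel and Levina [2] and El Karoui [3]. The work closest to ours, besides [1], is that of Cai and Zhou [4]. They prove that thresholding is minimax optimal in every $\ell_w$ norm, and that clipping preserves its spectral rate. For $w\ne2$, their spectral argument loses a factor $p^\kappa$. We show that this loss really occurs in their model, and we find the smaller sharp factor in the model of [1]. Later work on private sparse covariance estimation [5, 6, 7] concentrates on the spectral norm, where clipping is harmless.

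Guillot and Rajaratnam [8] study when thresholding destroys positivity. Xue, Ma and Zou [9] point out that clipping destroys the sparsity pattern. Corrections that keep the pattern include the diagonal shift [3] and linear shrinkage [10]. Loss of sparsity does not by itself imply loss of accuracy, and we know of no earlier lower bound separating the rates before and after clipping.

Several of our tools are standard. Polynomial approximation is the classical way to bound functions of sparse matrices [11, 12], and volume growth plays a similar role in spectral multiplier theorems such as [13]. Lemma 3 uses the Green's function of a tree network [14], with conductances of either sign. Lemma 4 is a Davis–Kahan argument [15].

## 3 Preliminaries

### 3.1 Notation

The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. For symmetric $A$, let $A^+$ and $A^-$ be its positive and negative parts, so that $A^+=A+A^-$. The entrywise product is written $\circ$.

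For symmetric matrices, conjugate exponents give the same operator norm and the same $\kappa$. We therefore take $1\le w\le2$ in all proofs. The Riesz–Thorin theorem gives
$$\|A\|_w\le\|A\|_1^{2\kappa}\|A\|_2^{1-2\kappa}\le\|A\|_1.\tag{1}$$
Hence, if every column of $A$ has at most $N$ nonzero entries,
$$\|A\|_w\le N^\kappa\|A\|_2.\tag{2}$$
The *flat vector* on a set of $N$ coordinates equals $N^{-1/2}$ there and zero elsewhere. For such a vector $y$, Hölder's inequality gives
$$\|A\|_w\ge N^\kappa\,y^TAe_i.\tag{3}$$

### 3.2 Private Sparse Covariance Estimation

Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance $\Sigma=(\sigma_{ij})$. Each column of $\Sigma$ has at most $s\ge1$ nonzero off-diagonal entries. We consider two classes of such distributions.

- $\mathcal B(s)$ is the class of [1] with sub-Gaussian parameter one. That is, $\|x\|_2\le1$, and $\mathbb P(|v^Tx|>t)\le e^{-t^2/2}$ for all unit $v$ and $t>0$.
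- $\mathcal N(s)$ consists of the Gaussian distributions with $\|\Sigma\|_2\le1$.

> **Algorithm 1: Thresholding and clipping [1]**
>
> 1. Form $\tilde\Sigma=\frac1n\sum_ix_ix_i^T+W$, where $W$ is symmetric with independent $N(0,\nu^2)$ entries on and above the diagonal.
> 2. Obtain $\hat\Sigma$ by erasing every entry of $\tilde\Sigma$ of absolute value at most $\tau$.
> 3. Return $\hat\Sigma^+$.

For $(\epsilon,\delta)$-differential privacy, [1] takes $\nu=\sqrt{2\log(1.25/\delta)}/(n\epsilon)$. The local version has $\nu$ larger by a factor $\sqrt n$, and $\nu=0$ gives the non-private estimator. Our results hold for every $\nu\ge0$. No privacy claim is made for the unbounded class $\mathcal N(s)$.

Throughout we assume $p\ge30$ and
$$\gamma\sqrt{\frac{\log p}{n}}+4\nu\sqrt{\log p}\le\tau\le1.\tag{4}$$
The left side is the threshold of [1]. We fix its concentration constant as $\gamma=2$ for $\mathcal B(s)$ and $\gamma=22$ for $\mathcal N(s)$. For a class $\mathcal P$, define
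$$\mathcal R_w(\mathcal P)=\sup_{\mathcal P}\big(\mathbb E\|\hat\Sigma^+-\Sigma\|_w^2\big)^{1/2}.$$

Put $Z=\tilde\Sigma-\Sigma$, and let $\Omega$ be the event $\max_{i,j}|Z_{ij}|\le3\tau/4$. On $\Omega$, Step 2 erases all entries with $|\sigma_{ij}|\le\tau/4$ and keeps all entries with $|\sigma_{ij}|\ge2\tau$.

**Lemma 1.** *In both classes the following hold.*

(a) *For $u>0$, $\mathbb P(|Z_{ij}|>u\tau)\le6p^{-8\min(u,u^2)}$. In particular, $\mathbb P(\Omega^c)\le6p^{-5/2}$.*

(b) *For a fixed unit vector $v$ and a fixed symmetric $0/1$ matrix $H$, the event*
$$\Omega(v,H)=\Omega\cap\{v^T(H\circ Z)v\le\tau/24\}$$
*has probability at least $\pi_p=\frac{\log p}{576+\log p}-6p^{-5/2}$. Here $\pi_p\ge1/250$, and $\pi_p\to1$ as $p\to\infty$.*

**Proof of Lemma 1.** (a) We have $\mathbb P(|W_{ij}|>4u\nu\sqrt{\log p})\le2p^{-8u^2}$. In the unit ball, the product of two coordinates lies in an interval of length one. By Hoeffding's inequality, the sampling error exceeds $2u\sqrt{\log p/n}$ with probability at most $2p^{-8u^2}$.

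For Gaussian samples, polarization writes the sampling error as $a(X/n-1)-a'(X'/n-1)$. Here $X,X'$ are $\chi^2_n$ variables, $a,a'\ge0$ and $a+a'\le1$. By [16, Lemma 1],
$$\mathbb P\big(|X/n-1|>2\sqrt{t/n}+2t/n\big)\le2e^{-t}.$$
Take $t=8\min(u,u^2)\log p$. Since (4) implies $n\ge\log p$, the deviation is at most $22u\sqrt{\log p/n}$. A union bound proves (a).

(b) The matrix $F=H\circ vv^T$ has $\|F\|_F\le1$, so $\operatorname{Var}(x^TFx)\le2$ in both classes. Thus $v^T(H\circ Z)v=\langle F,Z\rangle$ has mean zero and variance at most $2/n+2\nu^2\le\tau^2/\log p$. By Cantelli's inequality, it exceeds $\tau/24$ with probability at most $576/(576+\log p)$. ∎

## 4 Method

### 4.1 A First Bound

We first remove the rare large entries of $Z$, as in the entrywise analyses of [1, 4].

**Lemma 2.** *Let $\lambda=2(s+1)\tau$. There is a random symmetric matrix $B$, equal to $\hat\Sigma$ on $\Omega$, that always satisfies*
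$$|B_{ij}|\le4|\sigma_{ij}|,\qquad\|B^-\|_2\le\|B-\Sigma\|_1\le\lambda.$$
*Moreover,*
$$\mathbb E\|\hat\Sigma-\Sigma\|_w^2\le C\lambda^2,\qquad\mathbb E\|\hat\Sigma^+-\Sigma\|_w^2\le C\big(\lambda^2+\mathbb E\|B^-\|_w^2\big).\tag{5}$$

**Proof of Lemma 2.** Obtain $Z'$ from $Z$ by erasing the entries larger than $3\tau/4$ in absolute value. Let $B$ be $\Sigma+Z'$ thresholded at $\tau$. A kept entry has $|\sigma_{ij}|>\tau/4$ and error at most $3\tau/4$. An erased entry has error $|\sigma_{ij}|\le7\tau/4$. Together with $\Sigma\succeq0$, this proves the first display.

The matrices $\hat\Sigma$ and $B$ differ only where $|Z_{ij}|>3\tau/4$, and there by at most $|Z_{ij}|+2\tau\le4|Z_{ij}|$. Integrating Lemma 1(a) gives $\mathbb E\|\hat\Sigma-B\|_F^2\le C\tau^2p^{-5/2}$. Clipping is a Frobenius projection onto a convex set, so it is nonexpansive in that norm. By (2), both $\|\hat\Sigma-B\|_w$ and $\|\hat\Sigma^+-B^+\|_w$ are therefore at most $\sqrt p\,\|\hat\Sigma-B\|_F$. Now (5) follows from $B^+-\Sigma=(B-\Sigma)+B^-$. ∎

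By (2) and (5), both classes satisfy
$$\mathcal R_w\le Cs\tau p^\kappa.\tag{6}$$
This bound ignores the sparsity of $B$. Nevertheless, it will turn out to be sharp for Gaussian data.

### 4.2 Negative Eigenvectors via Weighted Trees

Let $T$ be a tree with root $o$. Write $k'$ for the parent of $k$, and $T_k$ for the subtree rooted at $k$. Give each vertex a mass $\mu_k>0$ and each edge $kk'$ a real conductance $c_k\ne0$. For $k\ne o$, set
$$\partial_k=\frac{e_k}{\sqrt{\mu_k}}-\frac{e_{k'}}{\sqrt{\mu_{k'}}},\qquad u_k=\sum_{i\in T_k}\sqrt{\mu_i}\,e_i.$$
Writing $\mu(\cdot)$ for total mass, define
$$L=\sum_{k\ne o}c_k\partial_k\partial_k^T,\qquad\Gamma=\sum_{k\ne o}\frac{u_ku_k^T}{c_k},\qquad v_i=\sqrt{\frac{\mu_i}{\mu(T)}}.$$

**Lemma 3.**

(a) *The unit vector $v$ spans the kernel of $L$. Every other eigenvalue has absolute value at least $1/\|\Gamma\|_2$.*

(b) *$\|\Gamma\|_2\le\sum_{\ell\ge1}\max_{k\text{ at depth }\ell}\mu(T_k)/|c_k|$.*

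(c) *The part of $L$ contributed by any set of edges has spectral norm at most $2\max_i\mu_i^{-1}\sum|c_k|$, where the sum is over the edges of that set meeting $i$.*

**Proof of Lemma 3.** We have $\partial_k^Tu_j=\mathbf 1\{k=j\}$. So the $\partial_k$ form a basis of $v^\perp$, which identifies the kernel, and $L\Gamma L=L$. A unit eigenvector $z$ with eigenvalue $\theta\ne0$ then satisfies $z^T\Gamma z=1/\theta$. This proves (a). Part (b) holds because the $u_k$ at one depth have disjoint supports. Part (c) follows from $(\partial_k^Tz)^2\le2z_k^2/\mu_k+2z_{k'}^2/\mu_{k'}$. ∎

The next lemma tracks a null vector through perturbation and clipping. It allows a kernel of any dimension, which we need in the unit ball.

**Lemma 4.** *Let $K\succeq0$ have a unit null vector $v$, and let $Q$ be its spectral projection onto $[g,\infty)$, where $g>0$. Let $E$ be symmetric with $\|E\|_2\le\rho$ and $v^TEv\le-t$. If $y,z$ are unit vectors in $\operatorname{span}(v)+\operatorname{range}(Q)$ with $y^Tv,z^Tv\ge0$, then*
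$$y^T(K+E)^-z\ge(y^Tv)(z^Tv)\,t-\frac{4\rho^2}{g}.$$

**Proof of Lemma 4.** Let $Y=(K+E)^-$. Then $\|Y\|_2\le\rho$, and $Y\succeq-(K+E)$ gives $v^TYv\ge t$. Since $KY=-Y^2-EY$, we have $g\|QY\|_2\le\|KY\|_2\le2\rho^2$. Finally,
$$y^TYz=(y^Tv)(z^Tv)\,v^TYv+(y^Tv)\,v^TYQz+y^TQYz,$$
and each of the last two terms has absolute value at most $2\rho^2/g$. ∎

**The hard covariance matrix.** Let $s\ge3$ and $b=\lfloor(s+1)/4\rfloor$, so that $s/8\le b\le s/3$. Choose an integer $d\ge2$ with $N:=b2^d\le p/2$, and a number $g\ge10^4b\tau$. Choose $m_0,\dots,m_d\in(0,1]$ and $f_1,\dots,f_d>0$ with
$$m_0=m_d=1,\qquad\sum_\ell m_\ell\le3,\qquad\sum_\ell\frac1{f_\ell}\le\frac1{3g}.\tag{7}$$

On the complete binary tree of depth $d$, put $\mu_k=2^{-\ell}m_\ell$ and $c_k=2^{-\ell}f_\ell$ at depth $\ell$. Since $\mu(T_k)\le3\cdot2^{-\ell}$, Lemma 3 shows that the nonzero eigenvalues of $L$ are at least $g$. With $f_0=f_{d+1}=0$, the entries at depth $\ell$ are
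$$L_{kk}=\frac{f_\ell+f_{\ell+1}}{m_\ell}\ge3g,\qquad L_{kk'}=-\frac{f_\ell}{\sqrt{2m_\ell m_{\ell-1}}}\le-2g.\tag{8}$$

Assign coordinate $1$ to the root, and disjoint blocks of $b$ further coordinates to the other vertices. Let $U$ be the isometry sending $e_k$ to the flat vector on the block of $k$. On $\mathbb R^T$, let $D$ be the coordinate projection onto the leaves. Let $P$ swap each leaf with its sibling and vanish on the other vertices. For $\zeta\in\{0,1\}$, define
$$K=ULU^T+\zeta g(I-UU^T),\qquad\Sigma=K-\frac{b\tau}4U(D-P)U^T.\tag{9}$$

**Lemma 5.** *We have $0\preceq\Sigma\preceq K$, and each column of $\Sigma$ has at most $s$ nonzero off-diagonal entries. For any distribution in either class with this covariance, with probability at least $\pi_p$,*
$$\|\hat\Sigma^+-\Sigma\|_w\ge\frac{b\tau}{144}N^\kappa\quad\text{for all }w.$$

**Proof of Lemma 5.** We have $0\preceq D-P\preceq2(I-vv^T)$ and $L\succeq g(I-vv^T)$. Hence $0\preceq\Sigma\preceq K$. Each block interacts with at most three other blocks, so a column has at most $4b-1\le s$ nonzero off-diagonal entries.

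The entries joining sibling leaf blocks equal $\tau/4$. By (8), every other nonzero entry has absolute value at least $g/b\ge2\tau$. Let $H$ mark these large entries, and put $\bar v=Uv$. On $\Omega(\bar v,H)$,
$$\hat\Sigma=K+E,\qquad E=-\frac{b\tau}4UDU^T+H\circ Z.$$
Each row of $H$ has at most $4b$ ones, and $v^TDv\ge1/3$. Therefore
$$\|E\|_2\le4b\tau,\qquad\bar v^TE\bar v\le-\frac{b\tau}{12}+\frac\tau{24}\le-\frac{b\tau}{24}.\tag{10}$$

Let $y$ be the flat vector on the $N$ leaf coordinates. Both $y$ and $e_1$ lie in the range of $U$, and $y^T\bar v=e_1^T\bar v\ge1/\sqrt3$. Lemma 4 applies and gives
$$y^T\hat\Sigma^-e_1\ge\frac{b\tau}{72}-\frac{64b^2\tau^2}g\ge\frac{b\tau}{144}.$$
Since $d\ge2$, the root is adjacent to no leaf, so $y^T(\hat\Sigma-\Sigma)e_1=0$. The claim follows from (3). ∎

### 4.3 The Error of the Released Matrix

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $3\le s\le p/3$ and $s\tau\le c$, then for all $1\le w\le\infty$,*
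$$\mathcal R_w(\mathcal B(s))\asymp s\tau\min\{p,1/\tau\}^\kappa.$$
*The implied constants are absolute.*

**Proof of Theorem 1.** *Upper bound.* Take $B$ and $\lambda$ from Lemma 2. A column $y$ of $B^-$ has $\|y\|_2\le\lambda$. It also equals $Bz$ for some $\|z\|_2\le1$, because $B^-$ is $-B$ times an orthogonal projection.

Let $F=\{i:\sigma_{ii}>\tau/4\}$. Since $\operatorname{tr}\Sigma\le1$, we have $|F|\le4/\tau$, and so $\sum_{i\in F}|y_i|\le2\lambda/\sqrt\tau$. For $i\notin F$, positivity of $\Sigma$ gives
$$|B_{ik}|\le4\sqrt{\sigma_{ii}\sigma_{kk}}\le2\sqrt{\tau\sigma_{kk}}.$$
Each column of $B$ has at most $s+1$ nonzero entries. By Cauchy–Schwarz,
$$\sum_{i\notin F}|y_i|\le2(s+1)\sqrt\tau\sum_k|z_k|\sqrt{\sigma_{kk}}\le\frac\lambda{\sqrt\tau}.$$
Thus $\|B^-\|_1\le3\lambda/\sqrt\tau$, and (1) gives $\|B^-\|_w\le3\lambda\tau^{-\kappa}$. Combine this with (5) and (6).

*Lower bound.* In (9), take $\zeta=0$ and $g=10^4b\tau$. Let $d$ be the largest integer with
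$$N=b2^d\le\min\{p/2,\,10^{-8}/\tau\}.$$
The hypotheses give $d\ge2$, and $N\asymp\min\{p,1/\tau\}$. For $\ell\ge1$, put
$$m_\ell=(d-\ell+1)^{-2},\qquad f_\ell=6g(d-\ell+1)^2.$$
Then (7) holds. By (8) and $\sum_{j\ge1}j^42^{-j}=150$,
$$\operatorname{tr}\Sigma\le\operatorname{tr}L\le12g\sum_{\ell=0}^d2^\ell(d-\ell+1)^4\le3600\,g2^d<\frac12.$$

Write $\Sigma=\sum_i\theta_iz_iz_i^T$ with orthonormal $z_i$. Let $x$ equal each of $\pm z_i$ with probability $\theta_i/2$, and zero otherwise. Then $x$ has mean zero and covariance $\Sigma$, and $\|x\|_2\le1$. The tail condition holds because $\mathbb P(x\ne0)\le1/2<e^{-1/2}$. So this distribution lies in $\mathcal B(s)$, and Lemma 5 completes the proof. ∎

For example, fix $s\ge3$, $\epsilon$ and $\delta$, take $p=n$, and use the threshold of [1]. In both privacy models, the squared $\ell_w$ error of the output has order $(\log n/n)^{1-\kappa}$. The bound $O(\log n/n)$ for the thresholded matrix thus fails for the output whenever $w\ne2$. Theorem 1 also shows that raising the threshold within its range does not help.

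### 4.4 Extension to Gaussian Data and Other Corrections

The trace constraint is what limits the loss in Theorem 1. Without it, the loss grows with $p$, and it is not specific to clipping.

**Definition 1.** A matrix $S\succeq0$ is an *$\eta$-correction* of $\hat\Sigma$ if $Sz=\hat\Sigma z$ for every eigenvector $z$ of $\hat\Sigma$ whose eigenvalue exceeds $\eta$.

This covers clipping, taking absolute values of the eigenvalues, and raising them to any floor between $0$ and $\eta$. The correction may depend on the data and even on $\Sigma$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $3\le s\le p/3$ and $s\tau\log^2p\le c$, then the following hold for all $1\le w\le\infty$.*

(a) *$\mathcal R_w(\mathcal N(s))\asymp s\tau p^\kappa$, with absolute implied constants.*

(b) *Let $\eta=1/(50\log^2p)$. For some distribution in $\mathcal N(s)$, with probability at least $\pi_p$, every $\eta$-correction $S$ of $\hat\Sigma$ satisfies $\|S-\Sigma\|_w\ge cs\tau p^\kappa$.*

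**Proof of Theorem 2.** Part (a) follows from (b) and (6).

For (b), let $d$ be the largest integer with $N=b2^d\le p/2$. Then $d\ge2$ and $N>p/4$. In (9), take
$$\zeta=1,\qquad g=\frac1{12d^2},\qquad f_\ell=3gd,\qquad m_\ell=\frac1d\quad(0<\ell<d).$$
Condition (7) holds. Since $d\le\log_2p$, we have $g\ge2\eta$, and the hypothesis gives $g\ge10^4b\tau$. By (8) and Lemma 3(c), $\|L\|_2\le12gd^2=1$. Hence $N(0,\Sigma)\in\mathcal N(s)$.

Work on the event in the proof of Lemma 5. Now $\bar v$ spans the kernel of $K$, and all other eigenvalues are at least $g$. By (10), $\hat\Sigma$ has one eigenvalue in $[-4b\tau,-b\tau/24]$, and the others are at least $g-4b\tau>\eta$. Let $u$ be a unit eigenvector for the negative eigenvalue. Every $\eta$-correction agrees with $\hat\Sigma$ on $u^\perp$, so
$$S=\hat\Sigma+t\,uu^T\quad\text{with }t\ge b\tau/24.$$

Since $\|Ku\|_2\le8b\tau$, the component of $u$ orthogonal to $\bar v$ has norm at most $8b\tau/g<10^{-3}$. After choosing the sign of $u$, both $e_1^Tu$ and $y^Tu$ are at least $1/2$. Thus $y^T(S-\Sigma)e_1\ge b\tau/96$, and (3) completes the proof. ∎

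Take $\nu=0$, $s=3$, $p=n$ and the smallest threshold in (4). The $\ell_1$ error before clipping is $O(\sqrt{\log n/n})$. After clipping, its worst case has order $\sqrt{\log n}$ and diverges.

### 4.5 Extension to Arbitrary Sparsity Patterns

We now ask which patterns make clipping expensive. Let $G$ be a graph on the $p$ coordinates. A matrix is *supported on $G$* if its off-diagonal entries vanish outside the edges of $G$. Let $V(r)$ be the largest number of vertices in a ball of radius $r$. For $0<\lambda\le1$, define
$$\omega_w(G,\lambda)=\max\big\{\|A^+-A\|_w:\ A\text{ symmetric and supported on }G,\ -\lambda I\preceq A\preceq I\big\}.$$

**Theorem 3.** *For $j\ge0$, let $a_j=\lambda2^{-j}V(2^j\lambda^{-1/2})^\kappa$. For every graph $G$ and every $w$,*
$$c\max\Big\{a_0,\ \frac{\max_ja_j}{\log p}\Big\}\le\omega_w(G,\lambda)\le6\sum_{j\ge0}a_j\le C\log p\,\max_ja_j.$$

**Proof of Theorem 3.** The terms with $2^j>p$ sum to at most $2\lambda\le2a_0$. This proves the last inequality.

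*Upper bound.* We use Jackson's theorem with Favard's constant [17, Chapter 7]: an even, $2\pi$-periodic, $\Lambda$-Lipschitz function is uniformly within $\pi\Lambda/(2k+2)$ of a cosine polynomial of degree at most $k$.

Put $x(\theta)=-\lambda+(1+\lambda)\sin^2(\theta/2)$, which is affine in $\cos\theta$. Wherever $x\le0$, we have $x'(\theta)^2=(x+\lambda)(1-x)\le\lambda$. So $\max\{-x(\theta),0\}$ is $\sqrt\lambda$-Lipschitz. Hence there are polynomials $\psi_j$ of degree at most $2^j\lambda^{-1/2}$ with
$$|\psi_j(x)-\max\{-x,0\}|\le2\lambda2^{-j}\quad\text{on }[-\lambda,1].$$

With $\psi_{-1}=0$, we get $A^-=\sum_{j\ge0}(\psi_j-\psi_{j-1})(A)$. The $j$th term has spectral norm at most $6\lambda2^{-j}$, and at most $V(2^j\lambda^{-1/2})$ nonzero entries per column. By (2), its $\ell_w$ norm is at most $6a_j$.

*Lower bound.* Fix $j$, and put $h=\lceil\lambda^{-1/2}\rceil$, $r=2^jh$ and $N=V(r)$. If $N=1$, then $A=-\lambda I$ suffices. Otherwise, let $T$ be a breadth-first tree of a largest ball of radius $r$, rooted at its center. We construct a matrix on $T$ with a spread-out null vector and a gap of order nearly $1/(rh)$ on both sides of zero.

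**Step 1: masses.** Let $M_k=|T_k|/N$ and $\mu_o=1$. For $k$ at depth $\ell\ge1$, put
$$\mu_k=\frac1N+\begin{cases}hM_k/r&\text{if }h\text{ divides }\ell\text{ or }\ell+1,\\ M_k/r&\text{otherwise.}\end{cases}$$
At most $2r/h$ depths fall in the first case. Within $T_k$, the $M_i$ at any one depth sum to at most $M_k$. Therefore $\mu(T_k)\le4M_k$ for $k\ne o$, and $\mu(T)\le5$.

**Step 2: conductances.** Let $R(k)$ be the sum of $1/c_i$ over the edges from $o$ to $k$, with $R(o)=0$. We choose the conductances from the root downwards.

If $h$ does not divide the depth of $k$, put $c_k=M_k/r$. Otherwise call $kk'$ a *reset edge*. For such an edge, choose $c_k$ so that $|R(k)|=rh/M_k$ and $R(k)R(k')\le0$. This forces $|c_k|\le M_k/(rh)$.

Along a path from the root, $M_k$ decreases and every $h$th edge is a reset edge. Hence
$$|R(k)|\le\frac{2rh}{M_k}\le\frac{8rh}{\mu(T_k)}\qquad(k\ne o).\tag{11}$$
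By Lemma 3(c), the ordinary edges contribute a positive semidefinite matrix of norm at most $4$. Each endpoint $i$ of a reset edge has $\mu_i\ge hM_i/r$, so the reset edges contribute norm at most $4/h^2\le4\lambda$. Thus $-4\lambda I\preceq L\preceq8I$.

**Step 3: the gap.** Write $i\wedge k$ for the deepest common ancestor of $i$ and $k$. Then $\Gamma_{ik}=\sqrt{\mu_i\mu_k}\,R(i\wedge k)$, so $\Gamma$ is similar to the matrix with entries $\mu_kR(i\wedge k)$. We bound the absolute row sums of the latter. The row of $o$ is zero.

For $i\ne o$, let $o,k_1,\dots,k_t=i$ be the path to $i$. Put $z_\ell=\mu(T_{k_\ell})$ and $z_{t+1}=0$. By (11),
$$\sum_k\mu_k|R(i\wedge k)|\le8rh\sum_{\ell=1}^t\frac{z_\ell-z_{\ell+1}}{z_\ell}\le8rh\Big(1+\log\frac{z_1}{z_t}\Big)\le8rh(1+\log4N).$$
By Lemma 3(a), every nonzero eigenvalue of $A_0=L/16$ has absolute value at least
$$\Delta=\frac1{128\,rh(1+\log4N)}.$$

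**Step 4: a second difference.** Since $\Delta\le\lambda/64$, the matrices $A_0$ and $A_0\pm\Delta I$, padded with zeros outside $T$, are admissible in the definition of $\omega_w$. The function $\max\{-x,0\}$ is linear on each side of zero. So the gap gives
$$(A_0-\Delta I)^-+(A_0+\Delta I)^--2A_0^-=\Delta\,vv^T.$$
We have $v_o\ge5^{-1/2}$ and $v_i\ge(5N)^{-1/2}$ for all $i\in T$. Therefore
$$4\,\omega_w(G,\lambda)\ge\Delta\,v_o\|v\|_w\ge\Delta N^\kappa/5.$$
Since $rh\le4\cdot2^j/\lambda$, this proves $\omega_w\ge ca_j/\log p$.

For $j=0$, use $c_k=M_k/r$ on all edges instead. Then $0\preceq L\preceq4I$, and Lemma 3(b) gives $\|\Gamma\|_2\le4r^2$. Step 4 applies with $\Delta=1/(64r^2)$ and yields $\omega_w\ge ca_0$. ∎

Theorem 3 is deterministic. We next show that Algorithm 1 itself incurs its first term. Let $\mathcal N(G)$ be the class of centered Gaussian distributions whose covariance is supported on $G$ and has spectral norm at most one.

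**Theorem 4.** *Let $G$ have maximum degree $s\ge1$. There is $c_s>0$ such that, for $\tau\le c_s$ and all $w$,*
$$c_s\,\tau\,V(c_s\tau^{-1/2})^\kappa\le\mathcal R_w(\mathcal N(G))\le Cs\tau\sum_{j\ge0}2^{-j}V(2^j\tau^{-1/2})^\kappa.$$

**Proof of Theorem 4.** *Upper bound.* In Lemma 2, we have $\tau\le\lambda\le1$, and $B/2$ is admissible for $\omega_w(G,\lambda)$. Apply Theorem 3 and (5).

*Lower bound.* Put $J=10^9s^4$ and $r=\lfloor(J\tau)^{-1/2}\rfloor\ge1$. The covariance $(\tau/4)I$ has error $\tau/4$ on $\Omega$, which settles the case $V(r)\le4s+1$.

Otherwise, take a breadth-first tree of a largest ball of radius $r$. Keep only its root $o$ and the largest subtree below it, whose root we call $o_1$. This subtree has $N\ge\max\{4,V(r)/(2s)\}$ vertices. Fix $M_k=|T_k|/N$ for $k\ne o$.

Now delete the subtree of every $k$ at depth at least two with $M_k<M_{k'}/(2sr)$. Each depth accounts for at most $N/(2r)$ deleted vertices. So at least $N/2-1\ge N/4$ vertices of depth at least two remain. On the remaining tree, put
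$$\mu_o=J,\qquad\mu_k=\frac1N+\frac{M_k}r\ \ (k\ne o),\qquad c_{o_1}=\frac{J\tau}4,\qquad c_k=\frac{M_k}{4r}\ \ (k\ne o,o_1).$$

For $k\ne o$, we have $\mu_k\le\mu(T_k)\le2M_k$ and $c_k\le M_k/(4r)$. Lemma 3 gives
$$\|L\|_2\le1,\qquad\|\Gamma\|_2\le\frac8{J\tau}+8r^2\le\frac{16}{J\tau}.$$
Let $\Sigma$ be $L$ padded with zeros. Then $\sigma_{oo}=\tau/4$, while all other nonzero entries have absolute value at least $2\tau$. Indeed, $|\sigma_{oo_1}|\ge\tau\sqrt{J/32}$ and $\sigma_{o_1o_1}\ge J\tau/8$. For deeper $k$,
$$\min\{\sigma_{kk},|\sigma_{kk'}|\}\ge\frac1{8r\sqrt{2sr}}\ge\frac{J\tau}{8\sqrt{2s}}.$$

Let $H$ mark these large entries. On $\Omega(v,H)$, we have $\hat\Sigma=\Sigma+E$ with $E=-\frac\tau4e_oe_o^T+H\circ Z$. Here $\|E\|_2\le2s\tau$. Since $v_o^2\ge1/2$, also $v^TEv\le-\tau/12$.

Let $y$ be the flat vector on the remaining vertices of depth at least two. As $\mu(T)\le2J$, we have $v_o\,y^Tv\ge1/(4\sqrt J)$. Lemma 4 with $g=J\tau/16$ gives
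$$y^T\hat\Sigma^-e_o\ge\frac\tau{48\sqrt J}-\frac{256s^2\tau}J\ge\frac\tau{96\sqrt J}.$$
Since $y^TEe_o=0$, the claim follows from (3) and Lemma 1(b). ∎

**Corollary 1.** *Under the assumptions of Theorem 4, the following hold.*

(a) *If $G$ is connected with diameter at most $c_s\tau^{-1/2}$, then $\mathcal R_w(\mathcal N(G))\asymp_s\tau p^\kappa$.*

(b) *If $G$ is the $q$-dimensional grid with equal sides and $q\kappa<1$, then*
$$\mathcal R_w(\mathcal N(G))\asymp_{q,w}\tau\min\{p,\tau^{-q/2}\}^\kappa.$$
*The lower bound holds for every $q$.*

**Proof of Corollary 1.** In (a), the ball in the lower bound contains all $p$ vertices, and (6) gives the upper bound. In (b), $V(r)\asymp_q\min\{p,(1+r)^q\}$. The series in Theorem 4 is then dominated by a geometric series with ratio $2^{q\kappa-1}$. ∎

Thus the full loss occurs on every bounded-degree pattern of small diameter. Even for tridiagonal matrices with $p\ge\tau^{-1/2}$, clipping raises the worst-case $\ell_1$ error from order $\tau$ to order $\tau^{3/4}$.

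### 4.6 Restoring the Error Bound

The loss is easy to avoid. The diagonal shift $\hat\Sigma+\|\hat\Sigma^-\|_2I$ of [3] at most doubles the $\ell_1$ error. It escapes Theorem 2(b) because it moves every eigenvalue, but it can increase the Frobenius error. The following constrained projection keeps both guarantees.

> **Algorithm 2: Thresholding and constrained projection**
>
> 1. Compute $\hat\Sigma$ as in Algorithm 1, and set $\rho=\max\{2(s+1)\tau,\|\hat\Sigma^-\|_2\}$.
> 2. Return the minimizer $S$ of $\|S-\hat\Sigma\|_F$ subject to $S\succeq0$ and $\|S-\hat\Sigma\|_1\le\rho$.

**Proposition 1.** *Algorithm 2 inherits every differential privacy guarantee of $\tilde\Sigma$. In both classes, $\mathbb E\|S-\Sigma\|_w^2\le Cs^2\tau^2$ for all $w$. With probability at least $1-6p^{-5/2}$, also $\|S-\Sigma\|_F\le\|\hat\Sigma-\Sigma\|_F$.*

**Proof of Proposition 1.** The output is a function of $\tilde\Sigma$, so privacy follows by post-processing. The feasible set is closed and convex, and it contains the diagonal shift. By (1),
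$$\|S-\Sigma\|_w\le2(s+1)\tau+2\|\hat\Sigma-\Sigma\|_1,$$
so (5) gives the risk bound. On $\Omega$, Lemma 2 shows that $\Sigma$ is feasible. The projection then cannot increase the Frobenius distance to $\Sigma$. ∎

## 5 Conclusion and Discussion

We have determined the worst-case $\ell_w$ error of the matrix released by DP-Thresholding, and of its non-private Gaussian counterpart. Eigenvalue clipping preserves the rate only in the spectral norm, while a diagonal shift or a constrained projection preserves it in every $\ell_w$ norm. These are worst-case results, and we have not optimized the constants.

Two questions remain open. First, the bounds of Theorem 3 can differ by a factor of order $\log^2p$. Second, Theorem 4 shows that the random errors of Algorithm 1 realize the first term of Theorem 3, but we do not know whether they realize the later terms. For the $\ell_1$ error on grids, this leaves a logarithmic gap in dimension two and a polynomial gap from dimension three on.

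## References

[1] D. Wang, J. Xu, Differentially private high dimensional sparse covariance matrix estimation, arXiv:1901.06413 (2019).

[2] P. J. Bickel, E. Levina, Covariance regularization by thresholding, Ann. Statist. 36 (2008).

[3] N. El Karoui, Operator norm consistent estimation of large-dimensional sparse covariance matrices, Ann. Statist. 36 (2008).

[4] T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, Ann. Statist. 40 (2012).

[5] D. Wang, J. Xu, Lower bound of locally differentially private sparse covariance matrix estimation, IJCAI (2019).

[6] S. Kumar, S. Pandey, P. Sarkar, K. Tian, On the curse of dimensionality in private sparse covariance estimation and PCA, arXiv:2606.21951 (2026).

[7] Z. Zhang, Improved private sparse covariance estimation with multiscale threshold tests, arXiv:2609.22783 (2026).

[8] D. Guillot, B. Rajaratnam, Retaining positive definiteness in thresholded matrices, arXiv:1108.3325 (2011).

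[9] L. Xue, S. Ma, H. Zou, Positive definite $\ell_1$ penalized estimation of large covariance matrices, J. Amer. Statist. Assoc. 107 (2012).

[10] Y.-G. Choi, J. Lim, A. Roy, J. Park, Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage, arXiv:1606.03814 (2016).

[11] S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984).

[12] M. Benzi, N. Razouk, Decay bounds and $O(n)$ algorithms for approximating functions of sparse matrices, Electron. Trans. Numer. Anal. 28 (2007).

[13] G. K. Alexopoulos, Spectral multipliers on discrete groups, Bull. London Math. Soc. 33 (2001).

[14] R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.

[15] C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970).

[16] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).

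[17] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
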